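\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ec}{\varepsilon_{\rm c}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\title{A Critical Bit-Rate for Non-Convex Learning\\ over Adaptive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much compression the Adapt-Compress-Then-Combine (ACTC) diffusion strategy tolerates when the cost is {\em non-convex}. For strongly convex costs, any degree of unbiased compression can be offset by tuning the algorithm. We show that without convexity there is a sharp limit, and that crossing it changes {\em which} model is learned.
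First, for every strongly connected directed network we identify a {\em critical distortion}, given by a diagonally scaled frequency response of the combination matrix.
Second, below this value, every unbiased compression operator keeps the network near a local minimizer for a time that is exponential in $1/\mu$, where $\mu$ is the step-size.
Third, above this value, a standard dithered quantizer makes the network jump between local minimizers on a polynomial time scale $\mu^{-\kappa}$, although all noise sources are bounded and the agreement dynamics are mean-square stable. This holds in any dimension $M\geq2$ for reversible combination policies, and in dimension $M\geq 2N$ for arbitrary policies over $N$ agents.
Fourth, we compute the limiting transition rates and steady state in the latter regime. They depend on the basins of attraction and on the gradient noise at the minimizers, but not on the values of the cost. In particular, one bit less per entry can turn a network that settles at the global minimizer into one that almost never visits it.
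\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} networks learn from streaming data by alternating local stochastic-gradient updates with exchanges between neighbors~\cite{Sayed}. Since they use a constant step-size and run indefinitely, what they learn is described by their long-run behavior. Since links have finite capacity, this behavior must be understood in the presence of compression.

Carpentiero, Matta, and Sayed~\cite{ACTC} asked whether diffusion strategies survive compression, and whether there is a limit to how much one can compress. They introduced the ACTC strategy and studied it over directed networks with a strongly convex global cost. They found no limit: for any unbiased operator with finite relative variance, suitable tuning gives a mean-square-deviation of the order of the step-size, so that coarse compression only slows learning down. They left open the evolution and the steady state of the iterates for non-convex costs.

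With several local minimizers, the size of the fluctuations is not the main issue. One needs to know how long the network retains a solution, and which solution it occupies in the long run. We show that these questions do have a compression limit, we locate it, and we describe what the network learns beyond it.

\subsection{Compression and Non-Convex Learning}
The analysis in~\cite{ACTC} was refined for regression in~\cite{Regression}, and variants with error feedback appear in~\cite{DEF,CED}. For non-convex costs, compressed strategies are known to reach approximate stationary points~\cite{Koloskova}. Escape from saddle points was established for uncompressed diffusion in~\cite{Vlaski} and for compressed algorithms in~\cite{Avdiukhin,BoWang}. These guarantees do not distinguish between local minimizers. That compression reshapes the noise covariance is seen in diffusion approximations~\cite{Compagnoni}, and its effect on generalization is examined in~\cite{Gu}.

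Two mechanisms of selection are known for a single learner. Under light-tailed noise, transitions take exponential time and the long-run law concentrates according to an energy~\cite{FW,Azizian}. Under noise that is {\em assumed} to have a power-law tail, transitions take polynomial time and are governed by the geometry of the basins~\cite{Imkeller,Hogele,WangOhRhee}. Our transition rates have the form found in the latter works. Here, however, the inputs are bounded, and the power law is produced by the communication protocol.

That multiplicative noise can produce power laws goes back to Kesten~\cite{Kesten}; see also~\cite{Goldie,GLP}. The effect has been studied for sampling noise in centralized~\cite{Hodgkinson} and decentralized~\cite{Gurbuz} stochastic gradient algorithms. The closest network phenomenon is due to Wang and Elia~\cite{WangElia}, who found L\'evy flights in linear averaging over unreliable links when mean-square stability is lost. Our recursion is nonlinear and remains mean-square stable.

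Finally, the treatment of relative quantization errors by robust control is classical~\cite{FuXie,Carli}. So is the separation argument showing that diagonal scalings are exact against time-varying uncertainty~\cite{Shamma,Megretski}, which we adapt in Appendix~\ref{app:paths}. We also borrow the form of the tail constant from~\cite{Goldie}, and averaging by occupation measures from~\cite{Kurtz}. We are not aware of an earlier compression threshold, or selection law, for non-convex learning over networks.

\subsection{Main Contributions}
\noindent{\em --- Critical distortion.} Theorem~\ref{th:critical} identifies a number $\ec\leq1$, depending only on the combination matrix and on the stability parameter of the algorithm. If the worst-case relative error of the compressor is below $\ec$, the disagreement between agents stays of order $\mu$. Above $\ec$, it can undergo bursts that displace the whole network by a power-law distributed amount.

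\vspace*{5pt}
\noindent{\em --- Long-run behavior.} Theorem~\ref{th:fine} gives exponential retention times below the threshold. Theorem~\ref{th:coarse}, our main result, gives the exact limiting dynamics and steady state above it. Theorem~\ref{th:switch} shows that the two regimes can select different models for the same problem.

\vspace*{5pt}
\noindent{\em --- Role of directed links.} For the dithered quantizer, the threshold is about $\frac12\log_2M$ bits per entry under a reversible policy. A directed ring needs about $\log_2N$ bits more. Reducing the step-size or the stability parameter does not remove either requirement.

\vspace*{10pt}
{\bf Notation}. Network variables are $N\times M$ matrices whose $k$-th row belongs to agent $k$; rows are identified with vectors in $\R^M$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the spectral norm. For symmetric matrices, $X\geq Y$ means that $X-Y$ is positive semi-definite, and ${\sf diag}(X)$ is the diagonal part of $X$. We write $\mathbb{I}\{\cdot\}$ for indicators. Positive constants $c$ and $C$ may change from line to line, and never depend on $\mu$ or on time.

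\section{Background}
Each of $N\geq2$ agents has a cost $J_k:\R^M\to\R$. Agent $k$ assigns a weight $a_{\ell k}\geq0$ to agent $\ell$.

\begin{assumption}[Network]\label{as:net}
The matrix $A=[a_{\ell k}]$ is left-stochastic and its graph is strongly connected.\hfill$\square$
\end{assumption}

Let $\pi$ be the Perron vector, with $A\pi=\pi$, $\one^\top\pi=1$, and positive entries. The global cost is $J=\sum_k\pi_kJ_k$. Unequal step-sizes can be absorbed into the local costs.

\begin{assumption}[Costs]\label{as:cost}
Each $J_k$ is of class $C^3$, with bounded gradient and Hessian. The cost $J$ is bounded below, $|\nabla J|$ is bounded away from zero outside a compact set, and $\nabla^2J$ is invertible at every stationary point.\hfill$\square$
\end{assumption}

There are thus finitely many stationary points $w^\star_j$. We number them so that $w_1^\star,\ldots,w_K^\star$ are the local minimizers, and denote by $\B_1,\ldots,\B_K$ their basins under the flow $\dot w=-\nabla J(w)$. These sets are open. By the stable manifold theorem they cover $\R^M$ up to a null set.

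\begin{assumption}[Gradient noise]\label{as:noise}
At time $i$, agent $k$ evaluates $g_{k,i}(w)=\nabla J_k(w)+n_{k,i}(w)$, with $|g_{k,i}(w)|\leq G$. Given the past, the noise terms are independent across agents and have zero mean, and the law of $n_{k,i}(w)$ depends only on $k$ and, weakly continuously, on $w$. At each stationary point of $J$, the support of every agent's noise contains the origin, and at least one agent's noise is not identically zero.\hfill$\square$
\end{assumption}

\subsection{The ACTC Diffusion Strategy}
With step-size $\mu>0$ and stability parameter $\zeta\in(0,1)$, the strategy of~\cite{ACTC} reads:
\beq\label{eq:ACTC}
\begin{cases}
\psi_{k,i}=w_{k,i-1}-\mu\,g_{k,i}(w_{k,i-1})&\textnormal{[Adapt]}\\
q_{k,i}=q_{k,i-1}+\zeta\,Q_{k,i}(\psi_{k,i}-q_{k,i-1})&\textnormal{[Compress]}\\
w_{k,i}=\sum_{\ell}a_{\ell k}\,q_{\ell,i}&\textnormal{[Combine]}
\end{cases}
\eeq
All agents start from a common point, $q_{k,0}=w_{k,0}=y_0$. The operators $Q_{k,i}$ are independent copies of a randomized operator $Q$.

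\subsection{Compression Operators}
\begin{assumption}[Compression operators]\label{as:Q}
For some {\em distortion} $\eps\geq0$ and all $v\in\R^M$, we have $\E Q(v)=v$ and $|Q(v)-v|\leq\eps|v|$.\hfill$\square$
\end{assumption}

\begin{definition}[Isotropic operator]
The operator is isotropic if $Q(v)=v+|v|\,u$, where $u$ has a bounded density that is a nonincreasing function of $|u|$, positive for $|u|<\eps$ and zero for $|u|>\eps$. We then set $\omega=\E|u|^2$.\hfill$\square$
\end{definition}

These operators belong to the class of~\cite{ACTC}. The main example is the quantizer of~\cite{QSGD}, used in~\cite{ACTC}, with two standard modifications: a random rotation~\cite{Suresh} and subtraction of the dither~\cite{GrayStockham}. Let $\vartheta=1/(2^r-1)$. From a shared seed, draw a uniform orthogonal matrix $O$ and a vector $d$ uniform on $[-\vartheta/2,\vartheta/2]^M$, and set
\beq\label{eq:quantizer}
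Q(v)=|v|\,O^\top\big(\mathsf{round}_\vartheta(Ov/|v|+d)-d\big),
\eeq
where each entry is rounded to the nearest multiple of $\vartheta$. As in~\cite{ACTC}, the norm is taken to be sent exactly, and each entry costs $r$ bits and a sign. The error of a subtractively dithered quantizer is uniform on the cube, whatever the input. Hence the density of $u$ at radius $t$ is proportional to the fraction of the sphere of radius $t$ that lies in the cube, and \eqref{eq:quantizer} is isotropic with
\beq\label{eq:epsr}
\eps=\frac{\sqrt M}{2\,(2^r-1)},\qquad\omega=\frac{\eps^2}{3}.
\eeq

\section{Network Error Dynamics}
Let $L=I-A^\top$ and $F=I-\zeta L$. The matrix $L$ has kernel spanned by $\one$ and range $\pi^\perp$, on which $F$ has spectral radius less than one. We describe the state $q_i$ by its {\em centroid} and its scaled {\em disagreement}:
\beq
y_i=\pi^\top q_i,\qquad x_i=-Lq_i/\mu\ \in\ \X\triangleq\{x\in\R^{N\times M}:\pi^\top x=0\}.
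\eeq
These determine $q_i$, and $|w_{k,i}-y_i|\leq C\mu|x_i|$. Let $g_i$ collect the stochastic gradients and $\mu e_i$ the compression errors. Then \eqref{eq:ACTC} becomes
\beq\label{eq:xy}
x_i=Fx_{i-1}-\zeta L(e_i-g_i),\qquad y_i=y_{i-1}+\mu\zeta\,\pi^\top(e_i-g_i),
\eeq
with $|e_{k,i}|\leq\eps|x_{k,i-1}-g_{k,i}|$. Denoting by $\E_{i}$ the expectation given the history up to time $i$, we obtain
\beq\label{eq:ystep}
|y_{i+1}-y_i|\leq C\mu(1+|x_i|),\qquad
\big|\E_i[y_{i+1}-y_i]+\mu\zeta\nabla J(y_i)\big|\leq C\mu^2|x_i|.
\eeq
For an isotropic operator, let $\Q$ apply independent copies of $Q$ to the rows of a matrix. The disagreement then obeys
\beq\label{eq:xrec}
x_i=x_{i-1}-\zeta L\,\Q_i(x_{i-1}-g_i).
\eeq

\begin{lemma}[Mean-Square Contraction]\label{lem:ms}
Let $Q$ be isotropic and $\zeta(1+\omega)<1$. There is $\rho_0<1$ such that two solutions of \eqref{eq:xrec}, driven by the same inputs $g_i$ and the same vectors $u$, satisfy $\E|x_i-\hat x_i|^2\leq C\rho_0^i\,|x_0-\hat x_0|^2$.
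\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:basic}.\end{IEEEproof}

When the disagreement is much larger than $\mu$, the gradients are negligible and the network follows the {\em consensus recursion}
\beq\label{eq:cons}
q_n=q_{n-1}+\zeta\,\Q_n(z_{n-1}),\qquad z_n=-Lq_n .
\eeq
It involves neither the costs nor $\mu$. We call a function of $q$, or of $z$, {\em harmonic} if it is invariant under the transition operator $P_0$ of \eqref{eq:cons}. Under Lemma~\ref{lem:ms}, $z_n\to0$ and the centroid is a martingale bounded in mean square. Let $S^z\in\R^M$ be its total displacement when $z_0=z$. Then
\beq\label{eq:S}
\E S^z=0,\qquad c|z|^2\leq\E|S^z|^2\leq C|z|^2,
\eeq
where the lower bound comes from the first step. Higher moments are described by
\beq\label{eq:rho}
\rho(s)\triangleq\lim_{n\to\infty}\Big(\sup_{|z_0|=1}\E|z_n|^s\Big)^{1/n},\qquad s>0,
\eeq
where the limit exists by submultiplicativity.

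\section{The Critical Distortion}
The frequency response from the compression errors to the disagreement is, up to a sign,
\beq
H(\theta)=\sum_{n\geq1}F^{n-1}\zeta L\,e^{-\jmath n\theta}.
\eeq
We define the {\em critical distortion} by
\beq\label{eq:ec}
\boxed{\ \frac1{\ec}\triangleq\inf_{D}\ \max_{\theta}\ \|D\,H(\theta)\,D^{-1}\|\ }
\eeq
where $D$ ranges over the diagonal matrices with positive diagonal entries.

\begin{definition}[Fine and coarse compression]
Compression is {\em fine} if $\eps<\ec$. It is {\em coarse} if $Q$ is isotropic, $\eps>\ec$, $\zeta(1+\omega)<1$, and one of the following holds: $M\geq2N$; or $M\geq2$ and $\eps>1$.\hfill$\square$
\end{definition}

The condition on $\zeta$ only serves to ensure mean-square stability. Assumptions~\ref{as:net}--\ref{as:Q} are in force in all the statements that follow.

\begin{theorem}[Critical Distortion]\label{th:critical}
$i)$ Under fine compression, $|x_i|\leq C_0G$ for all $i$ and $\mu$, where $C_0$ depends only on $A$, $\zeta$, and $\eps$.

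$ii)$ Under coarse compression, the equation $\rho(\kappa)=1$ has a unique root $\kappa\in(2,\infty)$, and
\beq\label{eq:tailbound}
\Pb[\,|S^z|>t\,]\leq C(|z|/t)^\kappa\quad\textnormal{for all }z\in\X,\ t>0.
\eeq
There is a continuous harmonic function $h$ on $\X$, homogeneous of degree $\kappa$ and positive away from the origin, such that, for every bounded Lipschitz $\varphi:\R^M\to\R$ that vanishes near the origin,
\beq\label{eq:tail}
\boxed{\ \lim_{z\to0}\frac{\E\,\varphi(S^z)}{h(z)}=\int_{\R^M}\frac{\varphi(v)}{|v|^{M+\kappa}}\,dv\ }
\eeq
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:fine} for part $i)$, and Appendices~\ref{app:paths} and~\ref{app:tail} for part $ii)$.\end{IEEEproof}

\subsection{Insights from Theorem~\ref{th:critical}}
The compression error is proportional to the disagreement, and it feeds the disagreement in turn. Above $\ec$, an unlucky run of errors amplifies the disagreement geometrically. A run of length proportional to $\log(1/\mu)$ takes it from order $\mu$ to order one, and such a run is only polynomially rare. The agents then agree again, but at a different place.

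{\em Tuning does not remove the limit.} For each eigenvalue $\lambda\neq0$ of $L$, the matrix $H(\theta)$ has the eigenvalue $\zeta\lambda/(e^{\jmath\theta}-1+\zeta\lambda)$. Maximizing its modulus gives, for every $\zeta$,
\beq\label{eq:eig}
\ec\leq\min_{\lambda\neq0}\frac{1-|1-\zeta\lambda|}{\zeta|\lambda|}\leq\min_{\lambda\neq0}\frac{{\rm Re}\,\lambda}{|\lambda|}\leq1 .
\eeq
The first inequality is an equality if $DLD^{-1}$ is normal for some positive diagonal $D$.

{\em Reversible policies.} Suppose that $\pi_ka_{\ell k}=\pi_\ell a_{k\ell}$, as for the Metropolis and averaging rules on undirected graphs. Then $D={\sf diag}(\sqrt{\pi_k})$ makes $L$ symmetric, with eigenvalues in $[0,2]$. Thus $\ec=1$ for all $\zeta\leq1/2$, and the threshold is sharp in every dimension $M\geq2$.

{\em Directed ring.} With equal weights, $L$ is circulant and the smallest ratio ${\rm Re}\,\lambda/|\lambda|$ is $\sin(180^\circ/N)$. Hence $\ec$ never exceeds this value, and tends to it as $\zeta\to0$.

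\section{Long-Run Learning Behavior}
Under fine compression, a solution is retained for an exponentially long time.

\begin{theorem}[Retention under Fine Compression]\label{th:fine}
Let $j\leq K$ and $d>0$, and let $\mathcal W$ be the component of $\{J<J(w_j^\star)+d\}$ that contains $w_j^\star$. Assume that its closure is compact and contains no other stationary point. Under fine compression, for $y_0\in\mathcal W$ and small $\mu$,
\beq\label{eq:retention}
\Pb[\,y_i\notin\mathcal W\textnormal{ for some }i\leq n\,]\leq C\big(n+e^{\Lambda(J(y_0)-J(w^\star_j))}\big)\,e^{-\Lambda d},\qquad\Lambda=\frac{c_0}{\mu G^2},
\eeq
where $c_0>0$ depends only on $A$, $\zeta$, and $\eps$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:fine}.\end{IEEEproof}

Under coarse compression, we need the frequency with which the gradient noise starts a burst. For a stationary point $w_j^\star$, let $P_j$ be the transition operator of the {\em frozen recursion}
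\beq\label{eq:frozen}
x_i=x_{i-1}-\zeta L\,\Q_i\big(x_{i-1}-n_i(w_j^\star)\big),
\eeq
where $n_i$ collects the noise terms of all agents.

\begin{lemma}[Burst Intensity]\label{lem:beta}
Under coarse compression, $P_j$ has a unique invariant law $\varpi_j$, and
\beq\label{eq:beta}
\beta_j\triangleq\int(P_jh-h)\,d\varpi_j
\eeq
is finite and strictly positive. Multiplying the noise at $w_j^\star$ by $\sigma>0$ multiplies $\beta_j$ by $\sigma^\kappa$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:beta}.\end{IEEEproof}

Let $\Gamma$ be the $K\times K$ matrix with zero row sums and off-diagonal entries
\beq\label{eq:Gamma}
\boxed{\ \Gamma_{mj}=\beta_m\int_{\B_j}\frac{dw}{|w-w_m^\star|^{M+\kappa}}\ }
\eeq
These are finite and positive, so there is a unique probability vector $p$ with $p^\top\Gamma=0$, and its entries are positive.

\begin{theorem}[Selection under Coarse Compression]\label{th:coarse}
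Under coarse compression, the following holds for every agent $k$.

$i)$ If $y_0\in\B_m$, then for all $t>0$ and $j\leq K$,
\beq\label{eq:transient}
\lim_{\mu\to0}\Pb\big[\,w_{k,\lfloor t\mu^{-\kappa}\rfloor}\in\B_j\,\big]=\big[e^{t\Gamma}\big]_{mj}.
\eeq

$ii)$ For every $y_0$, every $j\leq K$, and all sufficiently small $\eta>0$,
\beq\label{eq:steady}
\boxed{\ \lim_{\mu\to0}\ \limsup_{n\to\infty}\ \Big|\frac1n\sum_{i<n}\Pb\big[\,|w_{k,i}-w_j^\star|<\eta\,\big]-p_j\Big|=0\ }
\eeq
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:coarse}.\end{IEEEproof}

{\em --- No concentration.} Every local minimizer keeps a positive share of the time as $\mu\to0$.

{\em --- Depth plays no role.} The values of $J$ do not appear in \eqref{eq:Gamma}. A minimum can be made arbitrarily deep, with the same basins and noise, without changing $p$.

{\em --- Stationarity does not reveal the transition.} In both regimes the long-run average of $\E|\nabla J(y_i)|^2$ is $O(\mu)$; see \eqref{eq:descent}.

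The next result compares the two regimes on the same problem.

\begin{theorem}[Compression Changes the Learned Model]\label{th:switch}
Fix $A$, $\zeta$, a fine operator, and a coarse operator. Let the gradient noise be independent of $w$, with positive definite covariance at each agent. Let $J^\circ$ satisfy Assumption~\ref{as:cost}, let $w_1^\star$ be {\em any} of its local minimizers, and let $p_1$ be its weight in Theorem~\ref{th:coarse}. There is a cost $J$ with the same stationary points and basins, and with global minimizer $w_1^\star$, such that the following holds when $J_k=J$ for all $k$. As $\mu\to0$, the expected long-run fraction of time that an agent spends in $\B_1$ tends to $1$ with the fine operator, and to $p_1$ with the coarse operator.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:switch}.\end{IEEEproof}

\section{Illustrative Examples}
\subsection{Role of the Bit-Rate}
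By \eqref{eq:epsr}, the quantizer \eqref{eq:quantizer} has the critical bit-rate
\beq
r_{\rm c}=\log_2\Big(1+\frac{\sqrt M}{2\,\ec}\Big).
\eeq
Take $M=50$, a Metropolis matrix, and $\zeta=0.25$, as in the first experiment of~\cite{ACTC}. Then $\ec=1$. For $r=3$ we have $\eps\approx0.51$, which is fine. For $r=2$ we have $\eps\approx1.18$ and $\zeta(1+\omega)\approx0.37$, which is coarse.

For two agents, $|q_{1,n}-q_{2,n}|$ in \eqref{eq:cons} is a product of independent factors. With any unit vector $v$, the exponent $\kappa$ solves
\beq
\E\big|(1-\zeta a_{21}-\zeta a_{12})\,v+\zeta(a_{21}u_1-a_{12}u_2)\big|^\kappa=1.
\eeq

\subsection{Role of the Basins}
Suppose that there are two basins, separated by a hyperplane at distances $R_1$ and $R_2$ from the minimizers, and that the noise at $w_j^\star$ is $\sigma_j$ times a fixed random matrix. Then \eqref{eq:Gamma} gives
\beq
\frac{p_1}{p_2}=\Big(\frac{R_1/\sigma_1}{R_2/\sigma_2}\Big)^{\kappa}.
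\eeq
Suppose instead that the noise is the same at all minimizers, that $\B_1$ lies within distance $R_1$ of $w_1^\star$, and that the other minimizers are at distance at least $R_2$ from $\B_1$. From $p_1\leq\max_{m\neq1}\Gamma_{m1}/|\Gamma_{11}|$ and integration in polar coordinates,
\beq
p_1\leq\frac{\kappa}{M}\Big(\frac{R_1}{R_2}\Big)^{M+\kappa}.
\eeq
The weight $p_1$ in Theorem~\ref{th:switch} can therefore be arbitrarily small.

\section{Conclusion}
For non-convex costs, there is a limit to the compression that the ACTC strategy can absorb. It is set by the worst-case error of the compressor and by the frequency response of the network. Below the limit, solutions are retained for exponential times. Above it, the network forgets every solution in polynomial time and distributes its time among the local minimizers regardless of their cost.

The results have a definite scope. They are asymptotic in $\mu$, and $\kappa$ can be large, so the jumps may be rare at practical step-sizes. The fine regime covers all operators in Assumption~\ref{as:Q}, whereas the coarse regime is established for isotropic operators. The behavior of sparsifiers and of unrotated quantizers above $\ec$ remains open. So do the case $\eps=\ec$, the range $\ec<\eps\leq1$ when $M<2N$, and unbounded gradients. Finally, the jumps arise because compression errors reach the centroid in \eqref{eq:xy}, so strategies that compensate these errors require a separate analysis.

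\appendices

\section{Basic Properties of the Consensus Recursion}\label{app:basic}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:ms}]
Let $|q|_\pi^2=\sum_k\pi_k|q_k|^2$. Write $d=x-\hat x=-L\Delta$ with $\pi^\top\Delta=0$; the norms of $d$ and $\Delta$ are equivalent. Jensen's inequality and $A\pi=\pi$ give $|\Delta+d|_\pi=|A^\top\Delta|_\pi\leq|\Delta|_\pi$, that is, $2\langle\Delta,d\rangle_\pi\leq-|d|_\pi^2$. After one step, $\Delta^+$ is the centered version of the matrix with rows $\Delta_k+\zeta d_k+\zeta b_ku_k$, where $b_k=|x_k-g_k|-|\hat x_k-g_k|$ satisfies $|b_k|\leq|d_k|$. Centering does not increase $|\cdot|_\pi$. Hence
\[
\E|\Delta^+|_\pi^2\leq|\Delta|_\pi^2-\zeta\big(1-\zeta(1+\omega)\big)|d|_\pi^2\leq\rho_0|\Delta|_\pi^2 .
\]
\end{IEEEproof}

From now on, $\alpha=1/N$. Note that $L_{kk}>0$ for all $k$, and that $L_{\ell k}\neq0$ whenever $\ell$ listens to $k$.

\begin{lemma}[Smoothing]\label{lem:smooth}
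Let $Q$ be isotropic. Run \eqref{eq:cons} for $N$ steps from $q$ and from $\hat q\neq q$, and put $d=|q-\hat q|$ and $t=|Lq|+d$. The two laws of $q_N$ are at total variation distance at most $C(d/t)^\alpha$, and the first has a density if $Lq\neq0$. Consequently, every locally bounded harmonic function $v$ satisfies
\beq\label{eq:osc}
|v(q)-v(\hat q)|\leq C(d/t)^\alpha\,{\rm osc}(v;q,Ct),
\eeq
where the last factor is the oscillation of $v$ on the ball with center $q$ and radius $Ct$.
\end{lemma}
\begin{IEEEproof}
The claim is trivial if $d\geq|Lq|$, so by scaling let $|z_0|=1$ and $d<1$. Fix $\tau\in(0,1)$. If $L_{\ell k}\neq0$, row $\ell$ of the next state is $-\zeta L_{\ell k}|z_k|u_k$ plus a term independent of $u_k$. Since $u_k$ has a bounded density, this row has norm at least $\tau|z_k|$ except with probability $C\tau$. Start from the largest row of $z_0$ and use strong connectivity. After $N-1$ steps, all rows have norm at least $c\tau^{N-1}$, except with probability $C\tau$. In particular they are almost surely nonzero, so $q_N$ has a density.

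Drive both copies by the same vectors $u$ for these $N-1$ steps. They remain within distance $Cd$. In the last step the rows are independent, and each is a shifted and scaled copy of $u$. The density of $u$ is a superposition of indicators of concentric balls of radius at most $\eps$, with finite total weight. A relative shift and change of scale of size $\delta$ therefore alters it by at most $C\delta$ in $L^1$. The total variation distance is thus at most $C(\tau+d/\tau^{N-1})$, and we take $\tau=d^{\alpha}$. Bound \eqref{eq:osc} follows because neither copy leaves the ball of radius $Ct$ in $N$ steps.
\end{IEEEproof}

In particular, a harmonic function of $z$ with $|v(z)|\leq C|z|^s$, $s\geq1$, satisfies
\beq\label{eq:holder}
|v(z)-v(\hat z)|\leq C|z-\hat z|^\alpha(|z|+|\hat z|)^{s-\alpha}.
\eeq

\section{Proofs for Fine Compression}\label{app:fine}
\begin{IEEEproof}[Proof of Theorem~\ref{th:critical}, part $i)$]
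Choose $D$ such that $\gamma=\max_\theta\|DH(\theta)D^{-1}\|$ satisfies $\eps\gamma<1$. For $b\in(0,1)$, put $[x]_n^2=\sum_{i\leq n}b^{2(n-i)}|Dx_i|^2$. Since $x_0=0$, Eq.~\eqref{eq:xy} expresses $x$ as a causal convolution of $e-g$ with a geometrically decaying kernel. Parseval's identity, applied to the sequences weighted by $b^{-i}$, gives $[x]_n\leq\gamma_b[e-g]_n$, where $\gamma_b\to\gamma$ as $b\to1$. Since $D$ is diagonal, the row-wise error bounds give $[e]_n\leq\eps(b^{-1}[x]_n+[g]_n)$. Fix $b$ with $\eps\gamma_b<b$. Then $|Dx_n|\leq[x]_n\leq C[g]_n\leq CG$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fine}]
By part $i)$ of Theorem~\ref{th:critical} and \eqref{eq:ystep},
\[
J(y_{i+1})\leq J(y_i)-\mu\zeta|\nabla J(y_i)|^2+\langle\nabla J(y_i),\xi\rangle+C\mu^2,
\]
where $\E_i\xi=0$ and $|\xi|\leq C_1\mu G$, with $C_1$ depending only on $A,\zeta,\eps$. Let $c_0=\zeta/C_1^2$ and $V_i=e^{\Lambda(J(y_i)-J(w_j^\star))}$. Hoeffding's lemma yields
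\[
\E_iV_{i+1}\leq V_i\exp\big(-\tfrac12\Lambda\mu\zeta|\nabla J(y_i)|^2+C\mu\big).
\]
The exponent is negative unless $|\nabla J(y_i)|^2\leq C\mu$. In $\mathcal W$, nondegeneracy then forces $J(y_i)-J(w_j^\star)\leq C\mu$, so that $V_i\leq C$. Thus $\E V_{n\wedge\tau}\leq V_0+Cn$, where $\tau$ is the exit time. Since $y_\tau$ is within $C\mu$ of the boundary of $\mathcal W$, we have $V_\tau\geq ce^{\Lambda d}$, and Markov's inequality gives \eqref{eq:retention}. The same proof applies from any stopping time.
\end{IEEEproof}

\section{Admissible Paths}\label{app:paths}
In Appendices~\ref{app:paths}--\ref{app:coarse}, compression is coarse. A move $z\mapsto Fz-\zeta Le$ is {\em admissible} if $|e_k|\leq\eps|z_k|$ for all $k$. The admissible paths form the support of the process $z_n$ in \eqref{eq:cons}. Let $\mathcal R(z)$ be the closure of the set reachable from $z$ by admissible moves.

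\begin{lemma}[Growth and Shadowing]\label{lem:paths}
$a)$ There is $n_1$ such that, from every $z$ with $|z|=1$, some admissible path of length $n_1$ ends at norm greater than $2$.

$b)$ For all $z^\circ\neq0$ and $z$ in $\X$, there are $C$ and $b<1$ such that every admissible path from $z$ satisfies ${\rm dist}(z_n,\mathcal R(z^\circ))\leq Cb^n$.
\end{lemma}
\begin{IEEEproof}
{\em Case $\eps>1$, $M\geq2$.} The move is $z\mapsto z-\zeta L(z+e)$, and row $k$ of $z+e$ can be any vector of norm at most $(\eps-1)|z_k|$. One can therefore stay at $z$, or move to any point of $\X$ within distance $c\min_k|z_k|$. The matrices with no zero row form an open, dense, and path-connected subset of $\X$, since we remove subspaces of codimension $M\geq2$. This subset is reached from any $z\neq0$ by Lemma~\ref{lem:smooth}, and any path in it can be followed by small moves. Hence $\mathcal R(z)=\X$, which gives $b)$. It also gives $a)$ with a length depending on $z$. Continuity, compactness, and the option of staying make the length uniform.

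{\em Case $M\geq2N$.} We pass to Gram matrices $X=zz^\top$. Call $X\to X^+$ {\em feasible} if there is a $2N\times2N$ matrix $\Sigma\geq0$, with diagonal blocks $X$ and $Y$, such that
\[
Y_{kk}\leq\eps^2X_{kk}\ \textnormal{ for all }k,\qquad X^+=[F,\,-\zeta L]\,\Sigma\,[F,\,-\zeta L]^\top .
\]
Admissible moves induce feasible ones. Conversely, factor $\Sigma=WW^\top$ with $W\in\R^{2N\times M}$. Matrices with equal Gram matrices differ by a right orthogonal factor, so the upper block of $W$ can be taken to be any $z$ with $zz^\top=X$. The lower block is then an admissible error. Moreover, feasibility is monotone:
\beq\label{eq:mono}
X\to X^+\ \textnormal{ implies }\ X+Z\to X^++FZF^\top\quad\textnormal{for }Z\geq0 .
\eeq

{\em Step 1: a stationary solution.} Fix $\eps'\in(\ec,\eps)$. Consider the vectors in $\R^N$ with entries $\eps'^2|[H(\theta)\xi]_k|^2-|\xi_k|^2$, for real $\theta$ and unit $\xi\in\mathbb C^N$. Their convex hull is compact. If it missed the closed nonnegative orthant, strict separation would give nonnegative weights $d_k$ for which the weighted sum of the entries is uniformly negative. By a small perturbation the weights can be taken positive. Then $D={\sf diag}(\sqrt{d_k})$ would satisfy $\eps'\|DH(\theta)D^{-1}\|\leq1$ for all $\theta$, contradicting $\eps'>\ec$.

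So some convex combination, with weights $t_m$ and parameters $(\theta_m,\xi_m)$, is nonnegative. Let $v_m$ stack $-H(\theta_m)\xi_m$ on top of $\xi_m$, and let $\Sigma^\star={\rm Re}\sum_mt_mv_mv_m^{\sf H}$, with diagonal blocks $X^\star$ and $Y^\star$. Since $[F,-\zeta L]v_m=-e^{\jmath\theta_m}H(\theta_m)\xi_m$, the matrix $\Sigma^\star$ realizes $X^\star\to X^\star$, with $Y^\star_{kk}\leq\eps'^2X_{kk}^\star$. Here $X^\star\neq0$ because $Y^\star\neq0$, and $X^\star\leq CLL^\top$ because its range lies in $\pi^\perp$.

{\em Step 2: growth.} Let $\delta=\eps^2-\eps'^2$. A block-diagonal $\Sigma$ shows that
\[
X\to\mathcal N(X)\triangleq FXF^\top+\delta\zeta^2L\,{\sf diag}(X)L^\top
\]
is feasible. Since $\mathcal N(X)_{\ell\ell}\geq c\sum_kL_{\ell k}^2X_{kk}$, strong connectivity gives
\beq\label{eq:seed}
{\sf diag}\big(\mathcal N^{N-1}(X)\big)\geq c\,{\rm Tr}(X)\,I,\qquad\mathcal N^N(X)\geq c\,{\rm Tr}(X)\,LL^\top .
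\eeq
Adding $\delta\,{\sf diag}(X^\star)$ to the lower block of $\Sigma^\star$ gives $X^\star\to X^\star+Z$ with $0\neq Z\geq0$. Sums of feasible moves are feasible, so $N$ further moves lead to $X^\star+\mathcal N^N(Z)\geq(1+c)X^\star$. Now start from any $X$ of unit trace. By \eqref{eq:seed} we reach a matrix above $cX^\star$. By \eqref{eq:mono} we can repeat the amplification as often as we wish, and then apply \eqref{eq:seed} again. We thus reach a matrix above any prescribed multiple of $LL^\top$, in a number of moves independent of $X$. This proves $a)$.

{\em Step 3: rotations.} By the first part of \eqref{eq:seed} and one more move, the set reachable from $z\neq0$ contains a ball of $\X$ of radius $c|z|$, with a center $z'\neq0$ of norm at most $C|z|$. It therefore contains $z'\mathcal U$, where $\mathcal U$ is a fixed neighborhood of the identity in $SO(M)$. Admissibility is invariant under right multiplication by orthogonal matrices. Iterating, the reachable set contains $z^{(m)}\mathcal U^m$ for some $z^{(m)}\neq0$. For large $m$ we have $\mathcal U^m=SO(M)$, because this group is compact and connected. As $z^{(m)}$ has rank less than $M$, its orbit consists of all matrices with the same Gram matrix. Feasible moves preserve this property of containing a whole orbit.

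{\em Step 4: shadowing.} By Steps 3 and 2, $\mathcal R(z^\circ)$ contains all matrices with Gram matrix $zz^\top+Z$, for some $Z\geq0$ with range in $\pi^\perp$. Let $z_n$ be an admissible path from $z$. By \eqref{eq:mono}, $\mathcal R(z^\circ)$ contains all matrices with Gram matrix $z_nz_n^\top+F^nZ(F^n)^\top$. Since $M\geq2N$, one of them is $z_n+d_n$, where the rows of $d_n$ are orthogonal to those of $z_n$ and $d_nd_n^\top=F^nZ(F^n)^\top$. Then $|d_n|\leq Cb^n$, which proves $b)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:critical}, Part $ii)$}\label{app:tail}
{\em Step 1: the exponent.} By Lemma~\ref{lem:paths}$a)$, the probability that $|z_{n_1}|>2$ is positive for each unit $z_0$. It is lower semicontinuous in $z_0$, hence at least some $c>0$. Therefore $\rho(s)^{n_1}\geq c\,2^s$. By H\"older's inequality $\log\rho$ is convex, and it is finite because $|z_{n+1}|\leq C|z_n|$. Lemma~\ref{lem:ms} gives $\rho(2)<1$. So there is a unique root $\kappa>2$, and $\rho(s)<1$ for $0<s<\kappa$.

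{\em Step 2: a maximum principle.} We claim that a harmonic function $v$ with $0\leq v\leq C|z|^\kappa$ that vanishes at some $z^\circ\neq0$ vanishes identically. It is continuous by \eqref{eq:holder}, so it vanishes on $\mathcal R(z^\circ)$. For any $z$, Lemma~\ref{lem:paths}$b)$ and \eqref{eq:holder} then give
\[
v(z)=\E v(z_n)\leq Cb^{\alpha n}\,\E(1+|z_n|)^{\kappa-\alpha}\longrightarrow0 .
\]

{\em Step 3: the function $h$.} Identify the continuous functions that are homogeneous of degree $\kappa$ with the continuous functions on the unit sphere of $\X$. On this space $P_0^N$ is positive and has spectral radius $\rho(\kappa)^N=1$. It is compact by Lemma~\ref{lem:smooth} and the Arzel\`a--Ascoli theorem. The Krein--Rutman theorem states that a compact positive operator on such a space, with positive spectral radius, has a nonzero nonnegative eigenfunction for that radius~\cite{Deimling}. Let $h_0$ be this eigenfunction, and let $h$ be the average of $\sum_{n<N}P_0^nh_0$ over right orthogonal transformations. Then $h$ is harmonic and invariant under these transformations. By Step 2, $c|z|^\kappa\leq h(z)\leq C|z|^\kappa$.

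For $z_0\neq0$, the variable $h(z_N)$ is not constant, because $z_N$ has a density and the level sets of $h$ are null. For $s>0$, $s\neq\kappa$, put $f_s=\sum_{n<N}P_0^nh^{s/\kappa}$. This function is continuous, homogeneous of degree $s$, and positive away from the origin. Since $P_0f_s-f_s=P_0^Nh^{s/\kappa}-h^{s/\kappa}$, the strict Jensen inequality and compactness of the sphere give
\beq\label{eq:fs}
P_0f_s-f_s\leq-c|z|^s\ \ \textnormal{if }s<\kappa,\qquad P_0f_s-f_s\geq c|z|^s\ \ \textnormal{if }s>\kappa .
\eeq

{\em Step 4: the bound \eqref{eq:tailbound}.} Let $T(t)$ be the number of indices $n$ with $|z_n|>t$, and let $\sigma$ be the first one. If $T(t)>m$, then $|z_n|>t$ for some $n\geq\sigma+m$. Using Lemma~\ref{lem:ms}, the inequality $(|z_\sigma|/t)^2\leq(|z_\sigma|/t)^\kappa$, and optional stopping for $h(z_n)$, we get
\[
\Pb[T(t)>m]\leq C\rho_0^m\,\E\big[(|z_\sigma|/t)^2\,\mathbb I\{\sigma<\infty\}\big]\leq C\rho_0^m(|z|/t)^\kappa .
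\]
If $T(2^{-l}t)\leq2^{l/2}-1$ for all integers $l\geq0$, then $|S^z|\leq C\sum_n|z_n|\leq Ct$. The probability that this fails is at most $C(|z|/t)^\kappa\sum_l2^{l\kappa}\rho_0^{2^{l/2}}$, and the series converges.

{\em Step 5: existence of the limit.} Let $U(y,z)=\E\varphi(y+S^z)$, which is harmonic as a function of $q$, and let $v(z)=U(0,z)$. For small $|y|$, Eq.~\eqref{eq:tailbound} gives
\beq\label{eq:ylip}
|U(y,z)|\leq C|z|^\kappa,\qquad|U(y,z)-v(z)|\leq C|y|\,|z|^\kappa .
\eeq
One step moves the centroid by at most $C|z|$. Hence $|P_0v-v|\leq C|z|^{\kappa+1}$ for small $z$.

Let $a=\limsup_{z\to0}v(z)/h(z)$, attained along points of norm $R_m\to0$. By \eqref{eq:osc} and \eqref{eq:ylip}, the functions $R_m^{-\kappa}v(R_mz)$ are eventually equicontinuous on each compact set. A subsequence converges locally uniformly to a harmonic function $\tilde v$ with $|\tilde v|\leq C|z|^\kappa$. We have $\tilde v\leq ah$, with equality at some point of the unit sphere. Step 2 gives $\tilde v=ah$.

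Let $C_2$ be such that $|z_{n+1}|\leq C_2|z_n|$. We have shown that, for any $\delta>0$, there are arbitrarily small $R$ with $|v-ah|\leq\delta h$ on $\{R\leq|z|\leq C_2R\}$. Start from $|z|<R$ and let $\tau$ be the first time that $|z_n|\geq R$. By \eqref{eq:fs} and optional stopping,
\[
\E\sum_{n<\tau}|z_n|^{\kappa+1}\leq C\sup_n\E f_{\kappa+1}(z_{n\wedge\tau})\leq CR\,h(z).
\]
On $\{\tau=\infty\}$ we have $z_n\to0$. Applying optional stopping to $v-ah$ therefore gives $|v(z)-ah(z)|\leq(\delta+CR)h(z)$. Thus the limit $a=a(\varphi)$ in \eqref{eq:tail} exists.

{\em Step 6: identification.} The functional $a(\cdot)$ is linear and positive. By \eqref{eq:tailbound} it has no mass at infinity, so it is given by a Radon measure on $\R^M\setminus\{0\}$. For $t>0$ and orthogonal $O$, the vector $S^{tzO}$ has the law of $tS^zO$, and $h(tzO)=t^\kappa h(z)$. The measure is therefore rotation invariant and homogeneous of degree $-\kappa$, which means that it equals $a_0|v|^{-M-\kappa}dv$.

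It remains to show $a_0>0$. Take $R=1$ in the definition of $\tau$. Optional stopping gives $\Pb[\tau<\infty]\geq c\,h(z)$. For $1\leq|z'|\leq C_2$, any $y$, and fixed $s\in(2,\kappa)$, Eqs.~\eqref{eq:S} and \eqref{eq:tailbound} give $\E|y+S^{z'}|^2\geq c(1+|y|)^2$ and $\E|y+S^{z'}|^s\leq C(1+|y|)^s$. The Paley--Zygmund inequality yields $\Pb[|y+S^{z'}|\geq c]\geq c$. By the Markov property at $\tau$, $\Pb[|S^z|\geq c]\geq c\,h(z)$, so $a_0>0$. Replacing $h$ by $a_0h$ completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:beta}}\label{app:beta}
With the same vectors $u$, one step of \eqref{eq:xrec} with a bounded input differs by at most $C$ from the step with zero input. By homogeneity and continuity, for each $\delta>0$ we have $|f_s(x+d)-f_s(x)|\leq\delta|x|^s+C_\delta$ whenever $|d|\leq C$. Hence \eqref{eq:fs} gives, for $0<s<\kappa$,
\beq\label{eq:moments}
\E_if_s(x_{i+1})\leq f_s(x_i)-c|x_i|^s+C,\qquad\E_i|x_{i+l}|^s\leq C(1+b^l|x_i|^s),
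\eeq
with some $b<1$. This holds for both the ACTC and the frozen recursions.

By the proof of Lemma~\ref{lem:ms}, $P_j$ is a contraction in a quadratic Wasserstein distance, so it has a unique invariant law $\varpi_j$. By \eqref{eq:moments}, this law has all moments of order less than $\kappa$. By \eqref{eq:holder}, $|P_jh-h|=|P_jh-P_0h|\leq C(1+|x|)^{\kappa-\alpha}$, so $\beta_j$ is finite. The scaling property follows from homogeneity. By invariance,
\beq\label{eq:replace}
\beta_j=\int(P_j\tilde h-\tilde h)\,d\varpi_j\quad\textnormal{whenever $\tilde h-h$ is $\varpi_j$-integrable.}
\eeq

Take $s\in(\kappa-\alpha,\kappa)$. By \eqref{eq:moments}, $P_j(h-f_s)>h-f_s$ outside some ball. Let $C_3$ be the maximum of $h$ on this ball and $\tilde h=\max\{h-f_s-C_3,0\}$. Then $P_j\tilde h\geq\tilde h$ everywhere, and strictly so where $\tilde h>0$, which includes all large $x$. By \eqref{eq:replace}, it suffices to show that $\varpi_j$ has unbounded support.

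The support is not $\{0\}$. Indeed, if some agent's noise is nonzero, its row of $\Q(-n_i)$ has a density and is conditionally independent of the other rows, so $L\Q(-n_i)\neq0$ almost surely. Since the support of the noise contains the origin, the support of $\varpi_j$ is closed under admissible moves. It is unbounded by Lemma~\ref{lem:paths}$a)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:coarse}}\label{app:coarse}
Throughout, $\mu\to0$ along a sequence and $n=n(\mu)\geq c\mu^{-\kappa}$. We write $\langle f\rangle=\frac1n\sum_{i<n}\E f(y_i,x_i)$. Since $x_0=0$, Eq.~\eqref{eq:moments} gives $\E|x_i|^s\leq C$ for each $s<\kappa$.

\subsection{Occupation Measures}
Taylor's formula and \eqref{eq:ystep} give $\E J(y_{i+1})\leq\E J(y_i)-\mu\zeta\E|\nabla J(y_i)|^2+C\mu^2$, so that
\beq\label{eq:descent}
\langle|\nabla J(y)|^2\rangle\leq C\mu+C/(n\mu).
\eeq
This uses only $\E|x_i|^2\leq C$, and holds under fine compression too. The measures $\langle\cdot\rangle$ are thus tight, and every limit point is carried by the stationary points of $J$.

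For bounded Lipschitz $f$, the average expected increment of $f(y_i,x_i)$ is $O(1/n)$. Passing to the limit with Assumption~\ref{as:noise}, the conditional law of $x$ given $y=w_m^\star$ is invariant for \eqref{eq:xrec} with input $b_m+n_i(w_m^\star)$, where $b_m$ has rows $\nabla J_k(w^\star_m)$. Denote the corresponding transition operator by $P_m'$. Since $\pi^\top b_m=0$, the variable $x-b_m$ lies in $\X$ and follows \eqref{eq:frozen}. Every limit point therefore has the form
\beq\label{eq:limit}
\sum_m\nu_m\,\delta_{w_m^\star}\otimes\varpi_m',
\eeq
where $\nu$ is a probability vector over all stationary points and $\varpi_m'$ is $\varpi_m$ shifted by $b_m$. By \eqref{eq:holder}, we may apply \eqref{eq:replace} to $\tilde h=h(\cdot+b_m)$, which gives $\int(P_m'h-h)\,d\varpi'_m=\beta_m$.

We need a sharper estimate away from the stationary points.

\begin{lemma}[Time Away from Stationary Points]\label{lem:away}
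If $\mathcal S$ is compact and contains no stationary point, then $\langle\mathbb I\{y\in\mathcal S\}(1+|x|)^{2-\alpha}\rangle=o(\mu^{\kappa-2})$.
\end{lemma}
\begin{IEEEproof}
{\em Step 1: blocks.} Choose $s<\kappa$ and $\gamma\in(0,1/2)$ with $s(1-\gamma)>\kappa-1/2$ and $s>\kappa-\alpha$. Let $T=\lceil1/\mu\rceil$ and $R=\mu^{\gamma-1}$. In a given block of $T$ steps, the probability that some $|x_i|$ exceeds $R$ is at most $CTR^{-s}\leq C\mu^{\kappa-3/2}$.

Let $\mu\xi_{i+1}$ be one coordinate, with either sign, of $y_{i+1}-\E_iy_{i+1}$, and put
\[
Y=\frac{\delta}{R}\,\xi_{i+1}+\frac{\delta}{R^2}\big(f_2(x_{i+1})-f_2(x_i)\big).
\]
If $|x_i|\leq R$ and $\delta$ is a small constant, then $|Y|\leq C\delta(1+|x_i|)/R\leq1$. By \eqref{eq:moments},
\[
\log\E_ie^Y\leq\E_iY+\E_iY^2\leq\frac{\delta}{R^2}\big(C-c|x_i|^2+C\delta(1+|x_i|)^2\big)\leq\frac{C}{R^2}.
\]
Since $T/R^2\to0$ and $f_2\geq0$, the maximal inequality for the resulting supermartingale shows the following, for any fixed $\eta>0$. The probability that a partial sum of the $\mu\xi_i$ in the block exceeds $\eta$, before $|x_i|$ exceeds $R$, is at most $Ce^{-\delta\eta\mu^{-\gamma}}$. While $|x_i|\leq R$, the drift errors in \eqref{eq:ystep} add up to at most $C\mu^\gamma$. By Gronwall's inequality, for any fixed $\eta'>0$, the point $y_{i+T}$ lies within $\eta'$ of the gradient flow run from $y_i$ for time $\zeta$, except with probability $C\mu^{\kappa-3/2}$. Call such a block good.

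{\em Step 2: the unweighted bound.} From $\mathcal S$, the flow lowers $J$ by at least some $c_1>0$ in time $\zeta$. Let $\chi$ be a bounded, continuous, nondecreasing function that is constant on the $\eta_1$-neighborhood of each stationary value of $J$, and otherwise has unit slope on $[\min_{\mathcal S}J-c_1,\max_{\mathcal S}J]$. Choose $\eta_1$ so that these neighborhoods have total length at most $c_1/4$. If $\eta'$ is small, then $\chi(J)$ does not increase over a good block. Indeed, either $J(y_i)$ is within $\eta_1/2$ of a stationary value, and $J$ rises by at most $G\eta'<\eta_1/2$; or the flow lowers $J$ by an amount bounded away from zero. If moreover $y_i\in\mathcal S$, then $\chi(J)$ drops by at least $c_1/4$. Summing $\E[\chi(J(y_i))-\chi(J(y_{i+T}))]$ over $i<n$, we get
\beq\label{eq:unweighted}
\langle\mathbb I\{y\in\mathcal S\}\rangle\leq C\mu^{\kappa-3/2}+CT/n\leq C\mu^{\kappa-3/2}.
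\eeq

{\em Step 3: the weight.} Let $\mathcal S'$ be a closed $\eta$-neighborhood of $\mathcal S$ free of stationary points. Take $l=O(\log(1/\mu))$ such that $b^l\leq\mu^\kappa$ in \eqref{eq:moments} with exponent $2-\alpha$. If $y_i\in\mathcal S$, then either $y_{i-l}\in\mathcal S'$, or $W\triangleq C\mu\sum_{m=i-l}^{i-1}(1+|x_m|)\geq1$. By conditioning at time $i-l$, the first case contributes at most $C\langle\mathbb I\{y\in\mathcal S'\}\rangle+C\mu^\kappa$, which is bounded by \eqref{eq:unweighted}. By H\"older's inequality, the second case contributes at most
\[
\E\big[(1+|x_i|)^{2-\alpha}W^{s-2+\alpha}\big]\leq C(\mu l)^{s-2+\alpha}=o(\mu^{\kappa-2}).
\]
The indices $i<l$ contribute $O(l/n)$.
\end{IEEEproof}

\subsection{The Test Function}
Fix $j\leq K$. Let $\Phi^{(0)}$ be a $C^2$ function with values in $[0,1]$ that equals $1$ near $w_j^\star$, is a nonincreasing function of $J$ on a small sublevel component around $w_j^\star$, and vanishes outside a compact subset of that component. Let $\Phi^{(l)}$ be its composition with the time-$l$ map of the gradient flow. Each $\Phi=\Phi^{(l)}$ is $C^2$, has compact support in $\B_j$, is constant near every stationary point, and satisfies $\langle\nabla\Phi,\nabla J\rangle\leq0$. As $l\to\infty$, $\Phi^{(l)}$ increases to the indicator of $\B_j$.

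Fix $\Phi$, and write $z=-Lq=\mu x$. Define
\[
U(q)=\E\,\Phi(y+S^z),\qquad\mathcal L\Phi(w)=\int\frac{\Phi(w+v)-\Phi(w)}{|v|^{M+\kappa}}\,dv .
\]
The function $U$ is harmonic, with values in $[0,1]$. Let $\mathcal S$ be the support of $\nabla\Phi$, and let $3\eta$ be its distance from the stationary points. By \eqref{eq:S} and \eqref{eq:tailbound},
\beq\label{eq:U}
|U(q)-\Phi(y)|\leq C|z|^2,\qquad|U(q)-\Phi(y)|\leq C|z|^\kappa\ \textnormal{ if }{\rm dist}(y,\mathcal S)\geq\eta .
\eeq
Let $q'$ and $q''$ be the successors of $q$ under the ACTC and consensus recursions, with the same vectors $u$. Then $|q'-q''|\leq C\mu$ and $|q''-q|\leq C\mu|x|$. By harmonicity, the drift of $U$ under the ACTC recursion is
\[
\Delta(y,x)\triangleq\E[U(q')-U(q)]=\E[U(q')-U(q'')].
\]

{\em Near $\mathcal S$.} Affine functions of the centroid are harmonic. Apply \eqref{eq:osc} at $q''$ to $U$ minus the first-order Taylor polynomial of $\Phi$ at $y''$. By \eqref{eq:U}, its oscillation is at most $Ct^2$, where $t\leq C\mu(1+|x|)$. Hence
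\[
U(q')-U(q'')=\langle\nabla\Phi(y''),y'-y''\rangle+O\big(\mu^2(1+|x|)^{2-\alpha}\big).
\]
Replace $\nabla\Phi(y'')$ by $\nabla\Phi(y)$, at a cost $O(\mu^2|x|)$. Using $\E y''=y$, Eq.~\eqref{eq:ystep}, and $\langle\nabla\Phi,\nabla J\rangle\leq0$, we get $\Delta\geq-C\mu^2(1+|x|)^{2-\alpha}$. By Lemma~\ref{lem:away}, the region ${\rm dist}(y,\mathcal S)\leq2\eta$ contributes at least $-o(\mu^\kappa)$ to $\langle\Delta\rangle$.

{\em Far from $\mathcal S$.} If ${\rm dist}(y,\mathcal S)>2\eta$, we claim that
\beq\label{eq:dom}
|\Delta|\leq C\mu^\kappa(1+|x|)^{\kappa-\alpha}.
\eeq
When $\mu(1+|x|)$ is below a small constant, all centroids involved stay within $\eta$ of $y$. The oscillation in \eqref{eq:osc} is then at most $Ct^\kappa$ by \eqref{eq:U}, which gives \eqref{eq:dom}. Otherwise, bound the oscillation by $C\min\{t,1\}$. This gives $|\Delta|\leq C\mu^\alpha$, which implies \eqref{eq:dom} in this range.

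Now let $\mu\to0$ and $y\to w_m^\star$, with $x$ bounded. Apply \eqref{eq:tail} and \eqref{eq:ylip} to $\varphi=\Phi(w_m^\star+\cdot)-\Phi(w_m^\star)$. Uniformly in $x$,
\[
\mu^{-\kappa}\big(U(q)-\Phi(w_m^\star)\big)-h(x)\,\mathcal L\Phi(w_m^\star)\longrightarrow0,
\]
and the same holds for $q'$. Thus $\mu^{-\kappa}\Delta\to\mathcal L\Phi(w_m^\star)\,(P_m'h-h)(x)$, uniformly for bounded $x$. The bound \eqref{eq:dom} and the moments of order $s\in(\kappa-\alpha,\kappa)$ give uniform integrability.

Along any subsequence with limit \eqref{eq:limit}, the two regions together yield
\beq\label{eq:key}
\liminf\ \frac{\E U(q_n)-\Phi(y_0)}{n\mu^\kappa}=\liminf\ \mu^{-\kappa}\langle\Delta\rangle\ \geq\ \sum_m\nu_m\beta_m\,\mathcal L\Phi(w_m^\star).
\eeq
Extend the definition \eqref{eq:Gamma} to the rows $m>K$, allowing infinite values. For these rows $\sum_{j\leq K}\Gamma_{mj}=\infty$, because $\beta_m>0$ and the basins have full measure. By monotone convergence, the right-hand side of \eqref{eq:key} for $\Phi^{(l)}$ tends to $\sum_m\nu_m\Gamma_{mj}$ as $l\to\infty$, with the convention $0\cdot\infty=0$.

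\subsection{Identification of the Limit}
{\em Part $ii)$.} Let $n\mu^\kappa\to\infty$. The left-hand side of \eqref{eq:key} is zero, so $\sum_m\nu_m\Gamma_{mj}\leq0$ for every $j\leq K$. Sum over $j$. The rows $m\leq K$ sum to zero and the others to infinity. Hence $\nu_m=0$ for $m>K$, and all $K$ inequalities are equalities, so that $\nu=p$. This holds for every such choice of $n(\mu)$, and $\E|w_{k,i}-y_i|\leq C\mu$. Equation \eqref{eq:steady} follows.

{\em Part $i)$.} Let $y_0\in\B_{m_0}$ and $n=\lfloor t\mu^{-\kappa}\rfloor$. Consider $\mu^\kappa$ times the expected number of indices $i<n$ at which $y_i$ lies in a small fixed ball around $w_m^\star$. Up to $O(\mu^\kappa)$, this is a $1$-Lipschitz function of $t$. Along a subsequence it therefore converges, for all $t$ and $m$, to some $\tau_m(t)$, and then $\nu_m=\tau_m(t)/t$ in \eqref{eq:limit}. By \eqref{eq:U}, $\E U(q_n)\leq\Pb[w_{k,n}\in\B_j]+O(\mu)$. Letting $l\to\infty$ in \eqref{eq:key}, we obtain
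\[
\liminf\ \Pb[w_{k,n}\in\B_j]\ \geq\ \mathbb I\{j=m_0\}+\sum_m\tau_m(t)\,\Gamma_{mj}\ \triangleq\ p_j(t).
\]
The left-hand sides sum to at most one. Hence $\tau_m=0$ for $m>K$, the $p_j(t)$ sum to one, and $\Pb[w_{k,n}\in\B_j]\to p_j(t)$. Since the limiting occupation measure is carried by the minimizers, dominated convergence gives $\tau_j(t)=\int_0^tp_j(t')\,dt'$. Thus $p(t)$ solves $\dot p^\top=p^\top\Gamma$ with initial mass at $m_0$. The solution is unique and does not depend on the subsequence, which proves \eqref{eq:transient}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:switch}}\label{app:switch}
Let $\Phi$ be the function $\Phi^{(0)}$ built from $J^\circ$ at $w_1^\star$, and set $J=\delta J^\circ-\Phi$, with $\delta\in(0,1]$ to be chosen. At each point, $\nabla J$ is a positive multiple of $\nabla J^\circ$. So $J$ satisfies Assumption~\ref{as:cost} and has the same stationary points and basins. For small $\delta$, its global minimizer is $w_1^\star$. The matrix $\Gamma$ is unchanged, and Theorem~\ref{th:coarse} settles the coarse case.

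In the fine case, $G$ can be chosen independently of $\delta$, and Theorem~\ref{th:fine} applies with $d=1$ to a set $\mathcal W$ whose closure lies in $\B_1$. Let $\mathcal W_0$ be a small fixed ball around $w_1^\star$. After each entrance into $\mathcal W_0$, the centroid stays in $\mathcal W$ for at least $n_0=c(\delta)\,e^{c_0/(\mu G^2)}$ steps, with conditional probability at least $1/2$.

Next we bound the time needed to return to $\mathcal W_0$. Let $\mathcal K_1\subset\B_1$ be a compact neighborhood of the support of $\Phi$. Let $\mathcal K\supset\mathcal K_1$ be a ball outside which $|\nabla J^\circ|\geq c$. Neither set depends on $\delta$. Start from a centroid in $\mathcal K$, and let $v$ be the unit vector pointing from $w_1^\star$ toward it. Tilt the noise law of each agent exponentially so that its mean becomes $\delta(v-\nabla J^\circ(y_i))$. This is possible for small $\delta$, at relative entropy $C\delta^2$ per step, because the noise is bounded with positive definite covariance. Stop tilting upon entering $\mathcal K_1$, or after $C/(\delta\mu)$ steps.

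Under the tilted law, $x_i$ is still bounded. By Doob's and Gronwall's inequalities, with probability tending to one the centroid follows a straight line to $\mathcal K_1$, and then the gradient flow to $\mathcal W_0$, within $C(\delta)/\mu$ steps. The total relative entropy is at most $C\delta/\mu$. By the data-processing inequality, the same event has probability at least $c\,e^{-C_4\delta/\mu}$ under the true law, with $C_4$ independent of $\delta$. After a failed attempt, the centroid returns to $\mathcal K$ in expected time $C(\delta)/\mu$, since $J$ is bounded below and has drift at most $-c\mu\delta^2$ outside $\mathcal K$. The expected return time to $\mathcal W_0$, from $y_0$ or after leaving $\mathcal W$, is therefore at most $\bar n=C(\delta)\mu^{-1}e^{C_4\delta/\mu}$.

The expected number of such excursions started before time $n$ is at most $C(1+n/n_0)$. The long-run expected fraction of time outside $\mathcal W$ is thus at most $C\bar n/n_0$, which vanishes as $\mu\to0$ if $C_4\delta<c_0/G^2$. Since $|w_{k,i}-y_i|\leq C\mu$, the proof is complete.\hfill$\blacksquare$

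\end{document}
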